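# The complexity of regular underdetermined nonlinear systems: PLS-complete without bounds, CLS-complete on a box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods are guaranteed to solve a system of $m$ equations in $n$ unknowns when the Jacobian is bounded, Lipschitz and uniformly of full rank, and the stationarity measure of the squared residual dominates the residual. We determine the computational complexity of the problem under these assumptions, for systems given by polynomial-time programs and constants written in binary. Without bounds it is PLS-complete for every $n\ge m+1$. On the unit cube it is CLS-complete for every $n\ge m+2$. In both cases it is therefore as hard as finding a stationary point of an arbitrary smooth nonconvex function. It follows that, without bounds, there is no polynomial-time black-box reduction from regular underdetermined systems to regular square ones. The same hardness results hold for minimizing a smooth function of two variables that satisfies the Polyak–Łojasiewicz inequality.

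**Key words:** Underdetermined nonlinear systems, box constraints, normal flow, local search, computational complexity.

## 1 Introduction

Many nonlinear programming algorithms restore feasibility by solving

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a box and $F$ has $m\le n$ components. Francisco, Krejić and Martínez [9] extended the affine-scaling method of [2] from square to underdetermined systems, by combining normal-flow steps [22] with the trust regions of Coleman and Li [6]. Their stated aim was to solve (1) more efficiently than general bound-constrained minimization does. Their convergence theory yields a solution when the Jacobian has full rank and every stationary point of $\|F\|^2$ solves the system.

We ask whether, in this favorable situation, (1) is intrinsically easier than minimization.

The complexity of minimization is known. Finding an approximate stationary point of a smooth function on a cube is complete for the class CLS [8]. For a bounded smooth function on $\mathbb R^n$ it is complete for the class PLS [13]. The hard functions of those papers have stationary points that are not global minimizers, so they do not settle our question. A promise on the instances can put a problem beyond the reach of known hardness proofs; see [10] for the case of Nash equilibria.

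For unconstrained systems, let $L$ be a Lipschitz constant of the Jacobian and $\sigma$ a lower bound for its singular values. Damped methods reach the region of quadratic convergence in $O(L\|F(x^0)\|/\sigma^2)$ iterations [17, 20], and a matching oracle lower bound is given in [23]. This number is exponential in the number of digits of the data. Such oracle bounds do not say which other problems can be reduced to (1).

We prove the following under Assumptions A1–A3 of Section 2, which are quantitative forms of the hypotheses above. The system is given by a program, and the constants are written in binary.

* For $\Omega=\mathbb R^n$ and $n\ge m+1$, the problem is PLS-complete (Theorem 1). One equation in two unknowns suffices, with a gradient that is bounded away from zero on the whole plane.
* For $\Omega=[0,1]^n$ and $n\ge m+2$, the problem is CLS-complete, even when interior solutions exist (Theorem 2).
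* Without bounds, no polynomial-time black-box algorithm solves the underdetermined problem, even with a free solver for regular square systems (Corollary 1).

Corollaries 2 and 3 extend the hardness results of [13] and [8] to functions satisfying the Polyak–Łojasiewicz inequality [19].

The difficulty is topological. A discrete search problem may have many unrelated solutions. If each becomes a separate component of the solution set of (1), mountain passes appear between them and the assumptions fail. The solutions must therefore be joined without knowing them, and in such a way that every zero still reveals one.

Our approach is to regard a function of $(t,u)$ as a graph over $u$ that evolves in time $t$. If the graph is only pushed down or deformed horizontally, subtracting a small multiple of $t$ removes all critical points. Nodes of the discrete problem are represented by pits in the graph. The floor of each pit carries a miniature list of all solutions, so a solution is remembered while the search is run again. On the plane, the search is repeated forever at growing scales. On the box, new pits are split from an existing one at times that encode a solution.

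Encoding discrete paths in continuous functions goes back to [12, 21] and is used in [8, 13, 14]. The way we avoid crossings in Section 4 is an idea from [5].

Section 2 states the problems and proves the upper bounds and a deformation lemma. Section 3 treats systems without bounds, and Section 4 treats the box. Section 5 contains final remarks.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $J$ is the Jacobian of $F$, $J^\dagger$ is its pseudoinverse, and $f=\frac12\|F\|^2$. The projection on $\Omega$ is $P_\Omega$, and $y_+=\max\{y,0\}$. We write $\mathrm{poly}(N)$ for a quantity bounded by a fixed polynomial in $N$.

## 2 Description of the problems

Let $\Omega$ be $\mathbb R^n$ or $[0,1]^n$. On the cube, put $d_i(x)=x_i$ if $\partial_if(x)\ge0$ and $d_i(x)=1-x_i$ otherwise. On $\mathbb R^n$, put $d_i(x)=1$. The Coleman–Li scaling is $D(x)^{-1}=\mathrm{diag}(d_i(x)^{1/2})$. A point is stationary for $f$ on $\Omega$ exactly when $D(x)^{-1}\nabla f(x)=0$. We assume that, for all $x,y\in\Omega$:

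**A1** $\ \|J(x)\|\le L$ and $\|J(x)-J(y)\|\le L\|x-y\|$.

**A2** $\ J(x)$ has rank $m$ and $\|J(x)^\dagger\|\le1/\sigma$.

**A3** $\ \|D(x)^{-1}\nabla f(x)\|\ge\sigma\|F(x)\|$.

On $\mathbb R^n$, A3 follows from A2. On the cube, A1–A3 imply hypotheses H1–H3 of [9], and they imply that all stationary points are solutions.

**Problem REGULAR.** *The input consists of positive rationals $L,\sigma,\varepsilon$ in binary, with $\varepsilon\le1$, and a program that evaluates $F$ and $J$ at rational points within a polynomial time bound. Assuming A1–A3, find $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.*

We call REGULAR *complete* for a class if it reduces in polynomial time to a problem of the class, and every problem of the class reduces to it through instances that all satisfy A1–A3.

PLS is the class of local search problems [15]. PPAD and PPA are the classes of [18]; they contain the approximate versions of Brouwer's theorem and of the Borsuk–Ulam theorem, respectively. The class CLS [7] equals $\mathrm{PLS}\cap\mathrm{PPAD}$ [8].

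We use two discrete problems on the nodes $0,\dots,N-1$, where $N=2^b\ge2$.

**Problem ITER.** *A Boolean circuit computes a map $C$ from nodes to nodes, with $C(0)>0$. A node $v$ is* active *if $C(v)>v$. It is* terminal *if it is active and $C(v)$ is not. Find a terminal node.*

This problem is PLS-complete [16]. If $v$ is terminal, then $v$ or $C(v)$ solves the formulation in [13, Definition 2.2].

**Problem LINE.** *Every edge $(v,w)$ of a directed graph has $v<w$. Each node has at most one incoming and one outgoing edge, and these are computed by circuits. A* source *has only an outgoing edge, and a* sink *has only an incoming edge. Node $0$ is a source. Find a sink or another source.*

This is the End-of-Potential-Line problem with its nodes numbered in order of potential. It is complete for $\mathrm{PLS}\cap\mathrm{PPAD}$ [11].

The upper bounds follow from the usual descent argument, as in [8, 13].

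**Lemma 2.1** *REGULAR reduces to a problem in PLS. On the cube it also reduces to a problem in PPAD, and hence to one in CLS.*

*Proof.* Let $q=(1+\|F\|^2)^{1/2}$. Its gradient $\nabla f/q$ has norm at most $L$ and Lipschitz constant $L_1=L+L^2$. Put $G(x)=P_\Omega(x-\nabla q(x)/L_1)$. Then

$$|G_i(x)-x_i|=\min\{d_i,\ |\partial_iq|/L_1\}\ge d_i(\partial_iq/L_1)^2,$$

because both numbers in the minimum are at most $1$. By A3, $\|F(x)\|>\varepsilon$ implies

$$\|G(x)-x\|>\lambda:=\frac{\sigma^2\varepsilon^2}{2nL_1^2}.$$

On the cube it therefore suffices to find a $\lambda$-approximate fixed point of the Lipschitz map $G$. That problem is in PPAD.

On either domain, $\|G(x)-x\|\le1$ and $q(G(x))\le q(x)-\frac{L_1}2\|G(x)-x\|^2$. Round $G$ and $q$ to polynomially many digits, obtaining $\tilde G$ and $\tilde q$. If $\|F(x)\|>\varepsilon$, the step to $\tilde G(x)$ has length at most $2$ and decreases $\tilde q$ by at least $\lambda_1=L_1\lambda^2/4$.

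Consider the pairs $(x,k)$ with $x$ a grid point of $\Omega$, $k\ge0$ an integer, $\|x\|\le2k$ and $\tilde q(x)\le\tilde q(0)-k\lambda_1$. They have polynomial length. Maximizing $k$ with the move $(x,k)\mapsto(\tilde G(x),k+1)$, starting from $(0,0)$, is a PLS problem. Its local optima satisfy $\|F(x)\|\le\varepsilon$.

Finally, solving either one of a PLS instance and a PPAD instance is a problem in $\mathrm{PLS}\cap\mathrm{PPAD}$. $\square$

Both lower bounds use the following ingredients. Let $\theta(s)=3s^2-2s^3$ on $[0,1]$, with $\theta=0$ to the left and $\theta=1$ to the right. Then

$$\min\{\theta,1-\theta\}\le\theta'\le 3/2. \tag{2}$$

The bump $\omega(u)=\theta(2-4|u|)$ equals $1$ for $|u|\le1/4$ and $0$ for $|u|\ge1/2$. Define the convex function

$$g(u)=\begin{cases}0,&|u|\le N,\\ (|u|-N)^2/2,&N\le|u|\le N+1,\\ |u|-N-1/2,&|u|\ge N+1.\end{cases}$$

It satisfies $|u|-N-\frac12\le g(u)\le|u|$. Finally, set

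$$K=8N,\qquad \eta=\frac1{4K},\qquad \Delta=2K^2.$$

**Lemma 2.2** *Let $h,\tilde h:\mathbb R\to\mathbb R$ be $C^1$, with $h\ge g$ and $\tilde h\le g+K^2$. Let $-N\le c\le c'\le N$, and suppose that*

$$\tilde h\le h\ \text{ on }[c,c'],\qquad \tilde h\le\inf_{[c',\infty)}h\ \text{ on }[c',c'+\eta],\qquad \tilde h\le\inf_{(-\infty,c]}h\ \text{ on }[c-\eta,c]. \tag{3}$$

*For $0\le s\le1$ define*

$$\xi(u)=\Delta\,\theta\Big(\frac{u-c'}{\eta}\Big)-\Delta\,\theta\Big(\frac{c-u}{\eta}\Big),$$

$$\Psi(s,u)=\big(1-\theta(2s-1)\big)\,h\big(u+\theta(2s)\xi(u)\big)+\theta(2s-1)\,\tilde h(u). \tag{4}$$

*Then $\Psi(0,\cdot)=h$, $\Psi(1,\cdot)=\tilde h$, $\partial_s\Psi=0$ at $s=0$ and $s=1$, and*

$$\partial_s\Psi\le3\Delta\,|\partial_u\Psi|. \tag{5}$$

*Proof.* Only (5) needs an argument. For $s\le1/2$, with $h'$ evaluated at $u+\theta(2s)\xi(u)$,

$$\partial_s\Psi=2\theta'(2s)\,\xi\,h',\qquad \partial_u\Psi=\big(1+\theta(2s)\xi'\big)h'.$$

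Since $\xi'\ge0$ and $|\xi|\le\Delta$, (5) follows from (2).

For $s\ge1/2$ it suffices to show that $\tilde h(u)\le h(u+\xi(u))$, for then $\partial_s\Psi\le0$. On $[c-\eta,c'+\eta]$ this follows from (3). If $u\ge c'+\eta$, then $u\ge|u|-2N$, and so

$$h(u+\xi(u))\ge g(u+\Delta)\ge|u|+\Delta-3N-\tfrac12\ge|u|+K^2\ge\tilde h(u).$$

The case $u\le c-\eta$ is symmetric. $\square$

We call (4) the *sweep* from $h$ to $\tilde h$ into $[c,c']$.

## 3 Results without bounds

Fix an instance of ITER, and let $S$ be its set of terminal nodes. For $0\le i\le N$ put

$$A_i=\{v \text{ active}:\ v\ge i\ \text{ or }\ v\in S\}.$$

Thus $0\in A_0$ and $A_N=S$. Call $i$ *moving* if it is an active node that is not terminal. In that case $A_{i+1}=A_i\setminus\{i\}$ and $C(i)\in A_{i+1}$. For every other node, $A_{i+1}=A_i$.

For $0\le j\le N$, let $S(i,j,v)=\{\ell\in S:\ell\ge j\}$ if $i$ is moving and $v\ne C(i)$. Let $S(i,j,v)=S$ otherwise. Define

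$$h_{i,j}(u)=K+g(u)-\sum_{v\in A_i}\Big[(K-1)\,\omega(u-v)+\sum_{\ell\in S(i,j,v)}\omega\big(K(u-v)-\ell\big)\Big].$$

On $[-N,N]$ the graph is a plateau of height $K$, with a *pit* around each $v\in A_i$. The floor $|u-v|\le1/4$ of the pit has height $1$. Inside $|u-v|<1/8$ it has a *notch* reaching height $0$ for each $\ell\in S(i,j,v)$.

At most one pit and one notch contribute at any $u$. Hence $g\le h_{i,j}\le g+K$, and $h_{i,j}(u)$ is computed with a bounded number of evaluations of $C$. If $v$ is the integer nearest to $u$, then

$$h_{i,j}(u)<1\quad\Longrightarrow\quad\text{the integer nearest to }K(u-v)\text{ is terminal.} \tag{6}$$

Let $\hat h(u)=Kh_{0,0}(u/K)$ and consider the list

$$h_{0,0},\dots,h_{0,N},\ h_{1,0},\dots,h_{1,N},\ \dots,\ h_{N-1,N},\ h_{N,0},\ \hat h. \tag{7}$$

**Lemma 3.1** *Any two consecutive functions in (7) are equal or satisfy the hypotheses of Lemma 2.2. A bounded number of evaluations of $C$ determines a valid alternative and, in the second case, the interval $[c,c']$.*

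*Proof.* If the node $i$ is not moving, then $h_{i,0}=\dots=h_{i,N}=h_{i+1,0}$. Suppose that $i$ is moving, and put $w=C(i)$.

Consider $h_{i,j}$ and $h_{i,j+1}$. They are equal unless $j\in S$. If $j\in S$, take $c=c'=w+j/K$. The pit at $w$ keeps all its notches, so $h_{i,j+1}=0$ on $[c-\eta,c+\eta]$. Since $h_{i,j}\ge0$, (3) holds.

For $h_{i,N}$ and $h_{i+1,0}$ take $[c,c']=[w-\frac18,w+\frac18]$. The two functions agree on this interval. The second equals $1$ on the adjacent intervals of length $\eta$. The first has no notches outside $[c,c']$, so it is at least $1$ there. Again (3) holds.

For the last pair take $[c,c']=[-N,N]$, and let

$$a(u)=\sum_{\ell\in S}\omega(u-\ell).$$

Since $0\in A_0$, we have $\hat h=K(1-a)$ on $[-2N,2N]$. Since $A_N=S$ and the notches of $h_{N,0}$ lie where $a=1$, we have $h_{N,0}\ge K(1-a)$ everywhere. Moreover, $a(u)=0$ for $|u|\ge N$. These facts give (3). Finally, convexity of $g$ gives $\hat h(u)\le K^2+Kg(u/K)\le K^2+g(u)$. $\square$

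The list (7) has $T=N(N+1)+1$ consecutive pairs. Divide $[1,K]$ into $T$ equal intervals. On each of them, after an affine change of time, use the corresponding sweep or constant homotopy. This defines $\Psi(t,u)$ on $[1,K]\times\mathbb R$. Extend it to the plane by

$$\Psi(t,u)=h_{0,0}(u)\quad(t\le1),\qquad \Psi(Kt,Ku)=K\Psi(t,u)\quad(t\ge1). \tag{8}$$

The extension is consistent because $\Psi(K,\cdot)=\hat h$. Put

$$F(t,u)=\Psi(t,u)-\frac{t}{2K}. \tag{9}$$

**Lemma 3.2** *The function (9) satisfies A1–A3 on $\mathbb R^2$ with $L$ and $1/\sigma$ of size $\mathrm{poly}(N)$. Its value and gradient are computable in polynomial time. Every rational point with $F<1/2$ yields a terminal node in polynomial time.*

*Proof.* At each junction of time intervals the functions agree and $\partial_t\Psi=0$. Hence $\Psi$ is $C^1$.

Each function in (7) differs from $|u|$ by at most $\mathrm{poly}(N)$. Its derivative, like that of $\xi$, is bounded and Lipschitz with constants $\mathrm{poly}(N)$. By (4), the same is true of $\nabla\Psi$ for $t\le K$. The identity $\nabla\Psi(Kt,Ku)=\nabla\Psi(t,u)$ preserves the bound and decreases the Lipschitz constant. This proves A1.

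Let $M=3\Delta T$. By (5) and (8),

$$\partial_t\Psi\le M|\partial_u\Psi|\quad\text{on }\mathbb R^2. \tag{10}$$

Put $\sigma=1/(4KM)$. At every point, either $|\partial_uF|\ge\sigma$ or

$$\partial_tF\le\frac1{4K}-\frac1{2K}\le-\sigma.$$

This proves A2, and hence A3.

To evaluate $F$ and $\nabla F$, use (8) to reduce to $t\le K$, locate the time interval, and apply Lemma 3.1 and (4). All the formulas are piecewise polynomials of bounded degree, so exact rational arithmetic takes polynomial time.

Suppose that $F(t,u)<1/2$. If $t\le1$, then $h_{0,0}(u)<1$ and (6) applies. Otherwise write $(t,u)=K^k(t',u')$ with $k\ge0$ an integer and $1\le t'\le K$. Then

$$\Psi(t',u')=K^{-k}F(t,u)+\frac{t'}{2K}<1.$$

By (4), $\Psi(t',u')$ is a convex combination of at most two values of functions in (7), at computable points. One of these values is less than $1$, and (6) gives a terminal node. For $\hat h$, apply (6) to $h_{0,0}(u'/K)$. $\square$

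**Theorem 1** *For every fixed $m\ge1$ and $n\ge m+1$, REGULAR on $\mathbb R^n$ is PLS-complete.*

*Proof.* Lemma 2.1 gives the upper bound. For hardness take $\varepsilon=1/4$ and the system

$$F(x_1,x_2)=0,\qquad x_3=0,\ \dots,\ x_{m+1}=0,$$

with $F$ given by (9). Any further variables do not appear in it. By Lemma 3.2 it satisfies A1–A3 with constants of $O(b)$ digits, and every approximate solution solves ITER. $\square$

The reduction uses $C$ only through its values. This separates underdetermined systems from square ones.

**Corollary 1** *No deterministic polynomial-time algorithm that accesses $F$ and $J$ only through an evaluation oracle solves REGULAR for $m=1$ on $\mathbb R^2$. This remains true if the algorithm may call, at unit cost, a solver for square instances of REGULAR without bounds. These instances may have any dimension, and their programs may use the oracle. The algorithm must succeed with every correct solver, and a solver may answer arbitrarily on instances that violate A1–A3.*

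*Proof.* We use two known facts.

First, consider a computable Lipschitz map from a centered cube of $\mathbb R^k$ to $\mathbb R^k$ that is odd on the boundary. Finding an approximate zero reduces, in a black-box way, to a problem in PPA. This is the Borsuk–Ulam problem, solved through Tucker's lemma [1, 18].

Second, when $C$ is given by an oracle, ITER has no polynomial-time Turing reduction to PPA. This is proved in [4], extending [3].

Let $G$ be a square system satisfying A1 and A2. By Hadamard's global inverse function theorem, $\|G(x)-G(y)\|\ge\sigma\|x-y\|$. Put $r=(\|G(0)\|_1+2)/\sigma$ and let $H=G$ for $\|x\|_\infty\le r$. For $\|y\|_\infty=r$ define

$$H\big((1+\lambda)y\big)=\begin{cases}G(y)-\lambda G(0),&0\le\lambda\le1,\\ G(y)-G((1-\lambda)y),&1\le\lambda\le2.\end{cases}$$

The map $H$ is Lipschitz on $[-3r,3r]^k$ and odd on its boundary. Outside $[-r,r]^k$ we have $\|H\|\ge2$. So $\|H(x)\|\le\varepsilon$ implies $\|G(x)\|\le\varepsilon$.

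A PPA oracle therefore provides a correct square solver. An algorithm as in the statement, applied to (9), would contradict the second fact. $\square$

**Corollary 2** *Let $\psi:\mathbb R^2\to\mathbb R$ have minimum value $0$ and an $L$-Lipschitz gradient, and satisfy $\|\nabla\psi\|^2\ge2\sigma^2\psi$ everywhere. With the input conventions of REGULAR, finding a point with $\psi\le\varepsilon$ is PLS-hard.*

*Proof.* Let $\alpha=2(K-1)/(K+1)$ and $t(\tau)=1+\alpha\tau+\alpha(K-1)\tau^2/2$ for $0\le\tau\le1$. Then $t(1)=K$, $t'(1)=Kt'(0)$ and $t'/t\ge1/K$. Define $\Phi(\tau,u)=\Psi(t,tu)/t$ with $t=t(\tau)$. We have

$$\partial_u\Phi=\partial_u\Psi,\qquad \partial_\tau\Phi=\frac{t'}{t}\big(\partial_t\Psi+u\,\partial_u\Psi-\Phi\big). \tag{11}$$

By (8), $\Phi$ extends to a $C^1$ function of period $1$ in $\tau$.

For some $R=\mathrm{poly}(N)$ with $R\ge1$, we have $\Phi=|u|+\gamma(\tau)$ when $|u|\ge R$, where $|\gamma|\le R$. Put

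$$\tilde\Phi=\Phi-\gamma(\tau)\,\theta\Big(\frac{|u|-2R}{3R}\Big),\qquad \psi=\tfrac12\big(\tilde\Phi-\tfrac12\big)_+^2 .$$

Since $\tilde\Phi=|u|$ for $|u|\ge5R$, the gradient of $\psi$ is $\mathrm{poly}(N)$-Lipschitz.

For $|u|\ge2R$ we have $|\partial_u\tilde\Phi|\ge1/2$ and $\tilde\Phi\ge1$. For $|u|\le2R$ we have $\tilde\Phi=\Phi$. There, if $\Phi\ge1/2$, (10) and (11) give

$$|\partial_u\Phi|\ge\frac1{4(M+2R)}\qquad\text{or}\qquad\partial_\tau\Phi\le-\frac1{4K}.$$

This proves the required inequality with $1/\sigma=\mathrm{poly}(N)$. The value $0$ is attained in a notch. Finally, $\psi\le1/32$ implies $|u|<2R$ and $\Phi\le3/4$.

It remains to decode such a point. The inequality $\Phi\le3/4$ only gives $\Psi\le3t/4$, which is too weak for (6). We therefore lower the threshold: replace $\frac12$ in $(\tilde\Phi-\frac12)_+$ by $\frac1{2K}$. Where $\Phi\ge\frac1{2K}$, the same argument gives

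$$|\partial_u\Phi|\ge\frac1{4K(M+2R)}\qquad\text{or}\qquad\partial_\tau\Phi\le-\frac1{4K^2},$$

so the new $\psi$ also satisfies all the hypotheses. For this $\psi$ and $\varepsilon=1/(32K^2)$, the inequality $\psi\le\varepsilon$ implies $\Phi\le\frac3{4K}$. Hence $\Psi(t,tu)\le3/4$, and a terminal node is found as in Lemma 3.2. $\square$

## 4 Results on the box

Fix an instance of LINE. Now let $S$ consist of its sinks and its sources other than $0$. Define

$$e(u)=1+g(u)-\sum_{\ell\in S}\omega(u-\ell).$$

If $e(u)<1$, the integer nearest to $u$ belongs to $S$. Put $Y=\Delta+1$ and

$$\Gamma(y)=\begin{cases}y,&y\le Y,\\ y-(y-Y)^2/8,&Y\le y\le Y+4,\\ Y+2,&y\ge Y+4.\end{cases}$$

This function is nondecreasing, and

$$\Gamma(y)=Y+2-2\Gamma'(y)^2\qquad\text{for }y\ge Y. \tag{12}$$

Let $W=2(Y+N+5)$. For an integer $p$, *site* $p$ is the interval of length $W$ centered at $pW$. A *loaded pit* at this site is the function $\Gamma(e(u-pW))$. A *drained pit* is $\Gamma(g(u-pW))$. Both equal $Y+2$ near the ends of the site. A *configuration* is a function with pits at some sites and the value $Y+2$ elsewhere.

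We use the following *moves* $\Psi(s,u)$, $0\le s\le1$. Each leaves the rest of the graph fixed. An *idle* move changes nothing.

1. **Shift.** One pit, or two adjacent pits, are translated to the right by $W\theta(s)$. The site being entered must be vacant.
2. **Drain.** In a loaded pit, $e$ is replaced by $(1-\theta(s))e+\theta(s)g$.
3. **Load.** Given $\ell\in S$, in a drained pit $g$ is replaced by the sweep from $g$ to $e$ with $c=c'=\ell$. Lemma 2.2 applies because $e=0$ on $[\ell-\eta,\ell+\eta]$.
4. **Widen.** Site $0$ holds a drained pit and site $1$ is vacant. The right half of the pit is translated by $W\theta(s)$, and the gap is given height $0$.
5. **Divide.** After widening, $\Psi(s,u)=\theta(s)r(u)$ on $[0,W]$, where $r(u)=\Gamma(g(\min\{u,W-u\}))$. The result is a drained pit at each of sites $0$ and $1$.

Every move satisfies $0\le\Psi\le Y+2$, and $\partial_s\Psi=0$ at $s=0$ and $s=1$. Its gradient is bounded and Lipschitz with constants $\mathrm{poly}(N)$.

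**Lemma 4.1** *Let $\mu=1/(32(Y+2))$. During any move, at every point with $\Psi>1/8$ and $|\partial_u\Psi|\le\mu$, one of the following holds:*

(a) $\Psi\le Y$ and $\partial_s\Psi\le2W|\partial_u\Psi|$;

(b) $\Psi\ge Y+5/4$ and $\partial_s\Psi\ge-2W|\partial_u\Psi|$;

(c) $\partial_s\Psi\ge1/8$.

*Proof.* First consider moves 1–4, and the fixed part of the graph in any move. The inequality $\partial_s\Psi\le2W|\partial_u\Psi|$ holds throughout. For translations it follows from (2). For draining it follows from $g\le e$. For loading it follows from (5), $3\Delta\le2W$ and $\Gamma'\ge0$. So (a) holds wherever $\Psi\le Y$.

Within distance $N+1$ of the center of a pit, the argument of $\Gamma$ is at most $\Delta+\frac12<Y$, even during loading. Hence, where $\Psi>Y$, either $\Psi$ is locally equal to $Y+2$, or locally

$$\Psi=\Gamma(\pm u+\gamma(s))\quad\text{with }|\gamma'|\le2W.$$

In the first case (b) is clear. In the second, $|\partial_u\Psi|=\Gamma'$ and $|\partial_s\Psi|\le2W|\partial_u\Psi|$. By (12), $\Psi\ge Y+2-2\mu^2$, so (b) holds.

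It remains to consider $\Psi=\theta r$ in move 5. From $\Psi>1/8$ we get $\theta>1/(8(Y+2))$, and hence $|r'|<1/4$. We also get $r>1/8$. At the relevant argument of $g$ we therefore have $g>1/8$ and $|g'|>1/2$. It follows that $\Gamma'<1/2$, and (12) gives $r>Y+3/2$.

If (c) fails, then $\theta'r<1/8$. By (2) and $\theta r>1/8$, this implies $(1-\theta)r<1/8$. Thus $\Psi>Y+5/4$. Since $\partial_s\Psi\ge0$, (b) holds. $\square$

**Lemma 4.2** *There is a sequence of $T=O(N^2)$ moves, within sites $0,\dots,2N-2$, that starts with a single loaded pit at site $0$ and ends with a nonempty configuration of drained pits. The first and last moves are idle. Its concatenation $\Psi(t,u)$, $0\le t\le T$, and $\nabla\Psi$ are computable in polynomial time. Every rational point with $\Psi<1$ yields an element of $S$ in polynomial time.*

*Proof.* Associate node $v$ with site $2v$.

We first explain how to *carry* a loaded pit from site $p$ to a vacant even site $p'>p$, when the other pits are loaded and occupy a set $B$ of even sites. For $k=p,\dots,p'$, let the occupied set be $B\cup\{k\}$ if $k\notin B$, and $B\cup\{k-1\}$ if $k\in B$. The passage from $k$ to $k+1$ is:

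* idle, if $k+1\in B$;
* a shift of the pits at $k-1$ and $k$, if $k\in B$;
* a shift of the pit at $k$, otherwise.

In the first phase, consider $v=1,\dots,N-1$ in turn. If $v$ is a source, drain the pit at site $0$, widen it, divide it, and load both resulting pits using $\ell=v$. Then carry the pit at site $1$ to site $2v$. Before round $v$, the pits are at the sites of the sources smaller than $v$.

In the second phase, consider $v=0,\dots,N-1$ in turn. If there is an edge $(v,w)$, carry the pit at site $2v$ to site $2w$. By induction, before round $v$ the site of a node $j$ is occupied exactly when both of the following hold:

* $j$ is a source or has a predecessor smaller than $v$;
* $j\ge v$ or $j$ is a sink.

In particular, site $2v$ is occupied and site $2w$ is vacant when the edge $(v,w)$ is processed. At the end the pits are at the sites of the sinks. Drain all of them in one move.

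Pad every round to $2N+4$ moves with idle ones, and add an idle move at each end. The time $t$ then determines the round and the move within it. By the descriptions of the occupied sets, $\Psi$ and $\nabla\Psi$ require only a bounded number of calls to the circuits.

Suppose that $\Psi(t,u)<1$. If $t$ belongs to one of the four moves that create a pit, it identifies a source $v\ne0$. If $t$ belongs to the last two moves, $u$ lies in the site of a sink. At all other times $u$ lies in a loaded pit with a computable center $u_0$, and $e(u-u_0)<1$. Each case gives an element of $S$. $\square$

Let $Q=[0,T]\times[-W,2NW]$, and put

$$\delta=\frac1{16T(Y+1)},\qquad \nu=\frac{\delta}{32W},\qquad \rho=\frac{\nu}{(4NW)^2},$$

$$\varphi(t,u)=\Psi(t,u)+\delta t\,\big(\Psi(t,u)-Y-1\big)+\rho u^2.$$

The middle term makes the floors of the pits descend forward in time, and the high plateau descend backward in time. On $Q$ we have $|\varphi-\Psi|\le1/8$, $\delta t\le1$ and $2\rho|u|\le\nu/2$. Also $\nu\le\mu$.

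**Lemma 4.3** *At every point of $Q$ with $\Psi>1/8$, some partial derivative of $\varphi$ has modulus at least $\rho$, and the side of $Q$ in the corresponding descent direction is at distance at least $1$.*

*Proof.* We have

$$\partial_u\varphi=(1+\delta t)\partial_u\Psi+2\rho u,\qquad \partial_t\varphi=(1+\delta t)\partial_t\Psi+\delta(\Psi-Y-1).$$

If $|\partial_u\Psi|\ge\nu$, then $|\partial_u\varphi|\ge\nu/2\ge\rho$. Moreover, $u$ lies in one of the sites $0,\dots,2N-2$, so it is at distance at least $W/2$ from both of its bounds.

Suppose that $|\partial_u\Psi|<\nu$, and apply Lemma 4.1. In case (a),

$$\partial_t\varphi\le4W\nu-\delta=-7\delta/8.$$

This case cannot occur for $t>T-1$. At those times all pits are drained, so $1/8<\Psi\le Y$ forces $|\partial_u\Psi|>1/2$.

In case (b), $\partial_t\varphi\ge-\delta/8+\delta/4=\delta/8$. In case (c), $\partial_t\varphi\ge1/8-\delta(Y+1)\ge1/16$. These estimates prove the claim if $t\ge1$.

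If $t<1$, the move is idle, so (c) is impossible and (b) holds. Then $\Psi=\Gamma(e(u))>Y$, which gives $|u|>N+1$ and $u\,\partial_u\Psi\ge0$. Hence $\partial_u\varphi$ has the sign of $u$ and modulus at least $\rho$. The descent direction points toward $u=0$, so its bound is at distance at least $1$. $\square$

**Theorem 2** *For every fixed $m\ge1$ and $n\ge m+2$, REGULAR on $[0,1]^n$ is CLS-complete. This remains true for instances that have a solution in the interior of the cube.*

*Proof.* Lemma 2.1 gives the upper bound. For hardness, introduce a slack variable and define on $Q\times[0,1]$

$$F(t,u,z)=\varphi(t,u)+z-\tfrac12.$$

A1 holds with $L=\mathrm{poly}(N)$, and A2 holds because $\partial_zF=1$.

To verify A3, we find at each point with $F\ne0$ a coordinate with $|\partial_iF|\ge\rho$ whose bound, in the direction of decrease of $|F|$, is at distance at least $1/4$.

* If $F>0$ and $\Psi>1/8$, use Lemma 4.3.
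* If $F>0$ and $\Psi\le1/8$, then $\varphi\le1/4$ and so $z>1/4$. Decrease $z$.
* If $F<0$, then $z<5/8$ because $\varphi\ge-1/8$. Increase $z$.

The sides of $Q$ have lengths between $1$ and $\mathrm{poly}(N)$. After an affine rescaling to $[0,1]^3$, A1–A3 therefore hold with $L$ and $1/\sigma$ of size $\mathrm{poly}(N)$.

Take $\varepsilon=1/4$. If $|F|\le\varepsilon$, then $\varphi\le3/4$ and $\Psi\le7/8$. By Lemma 4.2, the point solves LINE.

For an interior solution, take $t=T-\frac12$ and let $u$ be the center of a pit. Then $\Psi=0$, and $F$ vanishes at $z=\frac12-\varphi\in[\frac38,\frac58]$.

For larger $m$ and $n$, append the equations $x_j-\frac12=0$ for $j=4,\dots,m+2$, and leave any further variables unused. These equations have $d_j\ge1/2$, so A1–A3 are preserved. $\square$

**Corollary 3** *Let $\psi:[0,1]^2\to\mathbb R$ have minimum value $0$ and an $L$-Lipschitz gradient, and satisfy $\|D^{-1}\nabla\psi\|^2\ge2\sigma^2\psi$, where $D$ is the Coleman–Li scaling for $\psi$. With the input conventions of REGULAR, finding a point with $\psi\le\varepsilon$ is CLS-hard.*

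*Proof.* Take $\psi=\frac12(\varphi-\frac12)_+^2$ and rescale $Q$ to the unit square. The minimum value $0$ is attained in a drained pit. Where $\psi>0$ we have $\Psi>1/8$, so Lemma 4.3 gives the inequality with $1/\sigma=\mathrm{poly}(N)$. If $\psi\le1/32$, then $\Psi\le7/8$, and Lemma 4.2 applies. $\square$

## 5 Conclusions

Full rank and the absence of spurious stationary points guarantee that methods such as the one in [9] converge to a solution. Up to polynomial-time reductions, they do not make an underdetermined system easier than general minimization. Every PLS problem reduces to one regular equation on the plane. The search for a stationary point of a smooth function on a cube, in any dimension, reduces to one regular equation in three bounded variables. Without bounds, Corollary 1 shows that a single extra unknown already prevents a black-box reduction to the square case.

In our instances $L/\sigma$ is exponential in the number $b$ of bits of a node, so the results are compatible with the good behavior of normal-flow methods on moderately conditioned problems. We have not treated the cube with $n\le m+1$, nor systems given by explicit polynomials of low degree.
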